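# Converse Theorems for Control Barrier Functions with Prescribed Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** A control barrier function (CBF) comes with a class $\mathcal K$ function, its *gain*, which limits how fast the state may approach the boundary of the safe set. Converse theorems produce some gain, whereas synthesis methods usually fix it in advance. We ask which gains are attainable when the barrier function is left free. We consider a possibly unbounded safe set with $C^2$ boundary, a safe controller whose closed loop is $C^1$ and forward complete on the set, and a gain $\alpha$ for which $\alpha(r)/r$ has a limit in $(0,\infty]$ as $r\downarrow0$. We compute the infimum of the numbers $\gamma>0$ for which there is a CBF with gain $\gamma\alpha$ and nonzero gradient on the boundary. It is the positive part of an exponent measuring how much closer to the boundary trajectories can be when they return to a compact set. Every such closed loop admits a gain satisfying Osgood's condition, but no single Osgood gain serves them all. For compact sets and control-affine systems satisfying a rank condition, we also find the optimal linear gain over all inputs, among $C^2$ barrier functions with nonzero boundary gradient.

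## I. Introduction

A control barrier function certifies the safety of a set $\mathcal C=\{h\ge0\}$ through the inequality $\dot h\ge-\alpha(h)$. The application determines $\mathcal C$ but not $h$, since multiplying $h$ by a positive function leaves the set unchanged. A designer typically fixes $\alpha$, most often a linear function, and then searches for $h$. Whether this search can succeed depends only on the dynamics, the set and $\alpha$. We determine that dependence.

*Literature Review:* On a compact safe set with regular boundary, every regular function describing the set is a CBF for some gain [2, Theorem 3]. For a $C^2$ function, the gain can be taken locally Lipschitz [3]. The work [3] also explains the role of Osgood's condition in the underlying comparison argument. More general converse results use time-varying barrier functions and involve no gain [4].

Our starting point is the work of Mestres and Cortés [1] on unbounded sets. Their Example IV.1 has one describing function that admits no gain and another that admits every gain. They give sufficient conditions for a CBF to exist, exhibit a scalar system that escapes those conditions, and introduce extended CBFs, whose gain depends on $\|x\|$. These results leave open which gains a given set admits.

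For a fixed gain, value functions such as $\inf_{t\ge0}e^{\gamma t}h(x(t))$ satisfy the CBF inequality in the viscosity sense [5], [6]. They are generally nonsmooth and may vanish inside the set. Our proofs use weighted versions of them. The paper [7] stresses that feasibility of the CBF inequality depends on the describing function, and proposes an intrinsic measure of safety based on input authority. The optimal gain is a different intrinsic quantity. For stability, exact Lyapunov characterizations of convergence rates appear in [8].

The closest ideas come from dynamical systems. For a compact set with invariant boundary and a linear gain, our formula is essentially the minimax principle used in robust permanence [9] and ergodic optimization [10], [11], which expresses optimal bounds through invariant measures. That description fails for unbounded sets. Its usual proof also requires the rate $-\dot h/h$ to extend continuously to the boundary, which fails when trajectories can leave the boundary. We replace invariant measures by bounds on returning trajectories, in the spirit of Mañé's potential in noncompact weak KAM theory [12].

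*Statement of Contributions:* We assume a $C^2$ boundary and a safe controller with $C^1$, forward complete closed loop. A CBF is *regular* if its gradient does not vanish on the boundary. The *slope* of $\alpha$ is $\lim_{r\downarrow0}\alpha(r)/r$.

1. For each gain $\alpha$ with slope in $(0,\infty]$, we define a *return exponent* $\Lambda_\alpha$. For $\gamma>0$, a regular CBF with gain $\gamma\alpha$ along the controller exists if $\gamma>\Lambda_\alpha$, and does not exist if $\gamma<\Lambda_\alpha$. The set may be unbounded.
2. We show that some Osgood gain is always attainable, and that every Osgood gain is unattainable for some planar system. If the controller stabilizes an interior point from the whole set, every gain of positive slope is attainable.
3. For compact sets, we express the optimal linear gain through invariant measures on the boundary. If the closed loop is $C^2$, nonregular CBFs cannot improve on it.
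4. For compact sets and control-affine systems satisfying a rank condition, we find the optimal linear gain over all inputs and all regular $C^2$ CBFs.

Table I lists these results.

| Result | Additional assumptions | Conclusion |
|---|---|---|
| Thm IV.7 | slope in $(0,\infty]$ | threshold $\max\{0,\Lambda_\alpha\}$ for regular CBFs |
| Cor IV.8(iv) | safe stabilization | every gain of positive slope is attainable |
| Prop IV.10 | none | some Osgood gain is attainable; none is universal |
| Prop V.1 | compact set | threshold given by boundary measures |
| Thm V.3 | compact set, control-affine, rank condition | threshold over all inputs, for regular $C^2$ CBFs |

*Table I: Main results, under the standing assumptions above.*

## II. Preliminaries

### A. Notation

We write $\operatorname{Int}(\mathcal C)$ and $\partial\mathcal C$ for interior and boundary, $L_Fh=\nabla h^TF$ for the Lie derivative, and $s^+=\max\{0,s\}$. We abbreviate upper semicontinuous as u.s.c. Such functions may take the value $-\infty$, and $0\cdot(-\infty)=0$.

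A *gain* is a class $\mathcal K_\infty$ function $\alpha:[0,\infty)\to[0,\infty)$. Its *slope* is $\kappa=\lim_{r\downarrow0}\alpha(r)/r\in[0,\infty]$, and speaking of the slope presupposes that this limit exists. We set
$$I_\alpha(r)=\int_r^1\frac{d\rho}{\alpha(\rho)},\qquad r>0 .$$
The gain is *Osgood* if $I_\alpha(r)\to\infty$ as $r\downarrow0$. These are the gains for which $\dot h\ge-\alpha(h)$ prevents a positive $h$ from reaching zero in finite time.

### B. Control Barrier Functions

Consider the system
$$\dot x=f(x,u),\qquad x\in\mathbb R^n,\ u\in\mathbb R^m, \tag{1}$$
with $f$ locally Lipschitz. Throughout, $\mathcal C=\{h\ge0\}$, where $h\in C^2(\mathbb R^n)$ has $0$ as a regular value and $\partial\mathcal C\neq\emptyset$. We put $K_j=\{x\in\mathcal C:\|x\|\le j\}$ for $j\ge1$, and $K_0=\emptyset$.

A *candidate* is a $C^1$ function that has the same sign as $h$ everywhere. It is *regular* if its gradient does not vanish on $\partial\mathcal C$.

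**Definition II.1** *(CBF with a given gain):* A candidate $\tilde h$ is a **CBF with gain $\alpha$** if for every $x\in\mathcal C$ there is $u$ with
$$\nabla\tilde h(x)^Tf(x,u)\ge-\alpha(\tilde h(x)). \tag{2}$$
It is a CBF with gain $\alpha$ **along** a controller $k$ if (2) holds with $u=k(x)$.

**Definition II.2** *(Admissible controller):* A controller $k$ is **admissible** if $F(x)=f(x,k(x))$ is $C^1$ and every trajectory of $F$ starting in $\mathcal C$ exists and remains in $\mathcal C$ for all $t\ge0$.

Systems without inputs are included as a special case. For an admissible controller, let $\phi_t$ denote the flow of $F$. We use four elementary facts.

- **(F1)** On a compact subset of $\mathcal C$, a regular candidate lies between two positive multiples of the distance to $\partial\mathcal C$.
- **(F2)** $\operatorname{Int}(\mathcal C)$ is forward invariant, because $\phi_t$ is an open map.
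- **(F3)** Let $\tilde h$ be a regular $C^2$ candidate. Then $L_F\tilde h$ is $C^1$ and nonnegative on $\partial\mathcal C$. By (F1), $-L_F\tilde h/\tilde h$ is bounded above on bounded subsets of $\operatorname{Int}(\mathcal C)$. Hence, for compact $K\subset\mathcal C$ and $T>0$, there is $M\ge0$ with $\tilde h(\phi_tx)\ge e^{-Mt}\tilde h(x)$ for $x\in K$ and $t\le T$.
- **(F4)** If $\alpha$ has positive slope, then $|I_\alpha(r)-I_\alpha(r')|$ is bounded whenever $r$, $r'$ and $|\log(r/r')|$ are bounded.

## III. Problem Statement

We study the following questions.

- **(Q1)** Given an admissible controller and a gain $\alpha$, for which $\gamma>0$ is there a regular CBF with gain $\gamma\alpha$ along the controller?
- **(Q2)** Can the gain always be taken linear, or at least Osgood?
- **(Q3)** How far can the gain be lowered if the inputs are also free?

Section IV addresses (Q1) and (Q2). Section V addresses (Q3) for compact sets.

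## IV. Converse Results for a Given Controller

In this section $k$ is a fixed admissible controller. We begin with an example in which the optimal gain is determined neither by the contraction rate at the boundary nor by invariant measures.

**Example IV.1** *(Excursions determine the gain):* Let $\nu:\mathbb R\to[1,\infty)$ be smooth, and consider
$$\dot x_1=-\nu(x_2)\sin x_1,\qquad \dot x_2=-\cos x_1,\qquad \mathcal C=[0,2\pi]\times\mathbb R. \tag{3}$$
The strip is invariant and the flow on it is complete. Take $h=\sin(x_1/2)$ near $\mathcal C$.

With $N(s)=\int_0^s\nu$, the function $e^{-N(x_2)}\sin x_1$ is a first integral. For small $\delta>0$, the trajectory from $(\pi-\delta,0)$ rises to the height $y_\delta$ defined by $N(y_\delta)=\log(1/\sin\delta)$. It then descends to $(\delta,0)$, which it reaches at time
$$t_\delta=2\int_0^{y_\delta}\frac{ds}{\sqrt{1-e^{-2(N(y_\delta)-N(s))}}}\le2\operatorname{arccosh}(e^{y_\delta})\le2y_\delta+2 .$$
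Let $\tilde h$ be any CBF with gain $\alpha$, regular or not. There are $c,c'>0$ with $\tilde h(\pi-\delta,0)\ge c$ and $\tilde h(\delta,0)\le c'\delta$ for all small $\delta$. Integrating (2) gives
$$\int_{c'\delta}^{c}\frac{dr}{\alpha(r)}\le2y_\delta+2. \tag{4}$$

Now take $\nu\equiv1$. Then $y_\delta\sim\log(1/\delta)$, so (4) excludes every slope below $1/2$. On the other hand, $\tilde h=e^{-x_2/2}h$ satisfies $\dot{\tilde h}=-\tilde h/2$ on $\mathcal C$. The optimal linear gain is therefore exactly $r/2$. Yet the boundary attracts at rate $1$ at each of its points, and there is no invariant probability measure, because $|x_2|\to\infty$ along every trajectory. △

### A. The Return Exponent

**Definition IV.2** *(Return exponent):* For a gain $\alpha$ of positive slope and a compact set $K\subset\mathcal C$, let
$$\Lambda_\alpha(K)=\limsup_{t\to\infty}\frac1t\sup\left\{\int_{h(\phi_tx)}^{h(x)}\frac{dr}{\alpha(r)}\;:\;x\in K\cap\operatorname{Int}(\mathcal C),\ \phi_tx\in K\right\},$$
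with $\sup\emptyset=-\infty$. The **return exponent** is $\Lambda_\alpha=\sup_K\Lambda_\alpha(K)$. For $\alpha(r)=r$ we write $\Lambda(K)$ and $\Lambda$.

Only the endpoints are required to lie in $K$. By (F1) and (F4), these exponents do not change if $h$ is replaced by another regular candidate.

**Lemma IV.3** *(Basic properties):* Let $\alpha$ have slope $\kappa\in(0,\infty]$, and let $K\subset\mathcal C$ be compact.

(i) If $\gamma_1>\Lambda_\alpha^+$, there is $c_K\ge0$ such that
$$I_\alpha(h(\phi_tx))-I_\alpha(h(x))\le\gamma_1t+c_K \tag{5}$$
whenever $t\ge0$, $x\in K\cap\operatorname{Int}(\mathcal C)$ and $\phi_tx\in K$.

(ii) $\Lambda_\alpha(K)^+=\Lambda(K)^+/\kappa$, unless $\Lambda(K)=\kappa=\infty$.

*Proof.* For large $t$, (i) follows from the definition. For bounded $t$, it follows from (F3) and (F4).

For (ii), let $0<r'\le r\le\max_Kh$. If $0<\kappa_1<\kappa$, then
$$I_\alpha(r')-I_\alpha(r)\le\kappa_1^{-1}\log(r/r')+c,$$
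with $c$ independent of $r$ and $r'$. If $\kappa<\kappa_2<\infty$, then similarly
$$\log(r/r')\le\kappa_2\big(I_\alpha(r')-I_\alpha(r)\big)+c.$$
Returns with $h(\phi_tx)>h(x)$ contribute negative terms to both exponents. Letting $\kappa_1$ and $\kappa_2$ tend to $\kappa$ proves the claim. ∎

For linear gains we need the contraction rate of $h$ up to the boundary. Let $p=L_Fh$, which is nonnegative on $\partial\mathcal C$. A zero of $p$ on $\partial\mathcal C$ minimizes $p$ on that hypersurface, so $\nabla p$ is parallel to $\nabla h$ there. Define $\lambda:\mathcal C\to[-\infty,\infty)$ by
$$\begin{aligned}
\lambda(x)&=-p(x)/h(x)&&\text{if }x\in\operatorname{Int}(\mathcal C),\\
\nabla p(x)&=-\lambda(x)\nabla h(x)&&\text{if }x\in\partial\mathcal C,\ p(x)=0,\\
\lambda(x)&=-\infty&&\text{if }x\in\partial\mathcal C,\ p(x)>0.
\end{aligned}$$
For a u.s.c. function $\psi:\mathcal C\to[-\infty,\infty)$ and a compact set $K\subset\mathcal C$, put
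$$S_K(\psi)=\sup\left\{\int_0^t\psi(\phi_sx)\,ds\;:\;t\ge0,\ x\in K,\ \phi_tx\in K\right\}.$$
This is nonnegative, as $t=0$ is allowed. We set $S_\emptyset=0$.

**Lemma IV.4** *(Contraction rate):* The function $\lambda$ is u.s.c. Along a trajectory segment contained in $\partial\mathcal C$,
$$\nabla(h\circ\phi_t)(x)=\exp\Big(-\int_0^t\lambda(\phi_sx)\,ds\Big)\nabla h(x). \tag{6}$$
If $\gamma_1>\Lambda^+$, then $S_K(\lambda-\gamma_1)<\infty$ for every compact $K\subset\mathcal C$.

*Proof.* Semicontinuity is clear except at points $x\in\partial\mathcal C$ with $p(x)=0$. For such a point, let $q=p+\lambda(x)h$. This function is $C^1$, is nonnegative on $\partial\mathcal C$, and has $\nabla q(x)=0$. Comparing an interior point $y$ with a nearest boundary point and using (F1), we get $q(y)\ge-o(1)h(y)$ as $y\to x$. Thus $\lambda(y)\le\lambda(x)+o(1)$. On $\partial\mathcal C$, the function $\lambda$ equals either $-\infty$ or the continuous function $-\nabla p^T\nabla h/\|\nabla h\|^2$. Hence $\lambda$ is u.s.c. at $x$.

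On a boundary segment of positive length, $p=0$. Differentiate the identity $h(\phi_ty)=h(y)+\int_0^tp(\phi_sy)\,ds$ with respect to $y$ at $x$. This shows that $\xi(s)=\nabla(h\circ\phi_s)(x)$ satisfies $\dot\xi=-\lambda(\phi_sx)\xi$, which gives (6).

Finally, consider $J=\int_0^t\lambda(\phi_sx)\,ds$ with $t>0$ and $x,\phi_tx\in K$. By (F2), there are three cases.

- If $x\in\operatorname{Int}(\mathcal C)$, then $J=\log\big(h(x)/h(\phi_tx)\big)$.
- If $x\in\partial\mathcal C$ and $\phi_tx\in\operatorname{Int}(\mathcal C)$, apply this formula from times decreasing to the last time spent on $\partial\mathcal C$. Since $\lambda$ is locally bounded above, $J=-\infty$.
- If the segment lies in $\partial\mathcal C$, put $x_\delta=x+\delta\nabla h(x)$. By (6), $J=\lim_{\delta\downarrow0}\log\big(h(x_\delta)/h(\phi_tx_\delta)\big)$.

In each case (5) gives $J\le\gamma_1t+c_{K'}$, where $K'$ is the set of points of $\mathcal C$ within distance $1$ of $K$. ∎

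### B. Two Approximation Lemmas

The first lemma removes the discontinuities of $\lambda$ while preserving the bounds on returns. This requires care, because returns may be arbitrarily long and travel arbitrarily far.

**Lemma IV.5** *(Lipschitz majorants):* Let $\psi:\mathcal C\to[-\infty,\infty)$ be u.s.c., with $S_K(\psi)<\infty$ for every compact $K$. For each $\varepsilon>0$ there is a locally Lipschitz function $\bar\psi\ge\psi$ on $\mathcal C$ with $S_K(\bar\psi-\varepsilon)<\infty$ for every compact $K$.

*Proof.* *First step: modification on a compact set.* Let $\zeta$ satisfy the hypotheses on $\psi$, and let $\delta>0$. Let $\zeta_j$ be u.s.c. functions that decrease pointwise to $\zeta$ and equal $\zeta$ outside a compact set $Q$. We claim that there is $j_0$ such that, for every compact $K$,
$$S_K(\zeta_j-\delta)<\infty\ \text{ for } j\ge j_0,\qquad \limsup_{j\to\infty}S_K(\zeta_j-\delta)\le S_K(\zeta). \tag{7}$$

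Let $S_{K,T}$ denote the supremum defining $S_K$, restricted to $t\le T$. The relevant pairs $(x,t)$ form a compact set. On it, the integrals of $\zeta_j$ are u.s.c. by Fatou's lemma, and they decrease to the integral of $\zeta$. Their maxima therefore converge:
$$S_{K,T}(\zeta_j)\downarrow S_{K,T}(\zeta). \tag{8}$$
Put $c=S_Q(\zeta)$ and choose $T$ with $\delta T\ge2(2c+1)$. Choose $j_0$ such that $S_{Q,T}(\zeta_j)\le c+1$ for $j\ge j_0$.

Consider a segment of duration $t$ with both ends in $Q$, and divide it into rounds as follows. A round starts at a time $t_l$ at which the state is in $Q$. It first runs to the last time $s_l\le\min\{t_l+T,t\}$ at which the state is in $Q$. Unless $s_l=t$, it continues to the first time $t_{l+1}\ge t_l+T$ at which the state is in $Q$.

For $j\ge j_0$, the integral of $\zeta_j$ over $[t_l,s_l]$ is at most $c+1$. On $(s_l,t_{l+1})$ the state is outside $Q$, so $\zeta_j=\zeta$ and the integral is at most $c$. There are at most $t/T+1$ rounds. The total integral is thus at most $\delta t/2+2c+1$.

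Now consider a segment with both ends in $K$. If it meets $Q$, split it at its first and last visits to $Q$. Whether or not it meets $Q$, we obtain
$$\int_0^t(\zeta_j-\delta)(\phi_sx)\,ds\le-\frac{\delta t}2+2c+1+2S_{K\cup Q}(\zeta).$$
The right side is negative beyond a time $T_K$ that does not depend on $j\ge j_0$. Hence $S_K(\zeta_j-\delta)\le S_{K,T_K}(\zeta_j)$, and (7) follows from (8).

*Second step: exhaustion.* Let $\{\chi_i\}_{i\ge1}$ be a locally finite Lipschitz partition of unity on $\mathcal C$ with compact supports. On $\operatorname{supp}\chi_i$, the function $\psi$ is the decreasing limit of the Lipschitz functions
$$x\mapsto\sup_{y\in\operatorname{supp}\chi_i}\big[\max\{\psi(y),-j\}-j\|x-y\|\big],\qquad j\ge1.$$
We select one of them, called $\psi_i$, by induction on $i$. Define the u.s.c. functions
$$\psi^{(l)}=\sum_{i\le l}\chi_i\psi_i+\Big(\sum_{i>l}\chi_i\Big)\psi-\varepsilon(1-2^{-l}),\qquad \psi^{(0)}=\psi.$$
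Apply the first step with $\zeta=\psi^{(l-1)}$, $Q=\operatorname{supp}\chi_l$ and $\delta=\varepsilon2^{-l}$. It lets us choose $\psi_l$ so that all $S_K(\psi^{(l)})$ are finite and
$$S_{K_i}(\psi^{(l)})\le S_{K_i}(\psi^{(l-1)})+2^{-l}\qquad\text{for } i\le l.$$
Let $\bar\psi=\sum_i\chi_i\psi_i$. A trajectory segment meets only finitely many supports, so $\bar\psi-\varepsilon\le\psi^{(l)}$ on it for all large $l$. Therefore $S_{K_i}(\bar\psi-\varepsilon)\le S_{K_i}(\psi^{(i)})+1<\infty$. ∎

The second lemma adapts the usual smoothing of Lyapunov functions [13] to a set with boundary.

**Lemma IV.6** *(Smoothing up to the boundary):* Let $b:\mathcal C\to\mathbb R$ be locally Lipschitz and let $\Phi:\mathcal C\times\mathbb R\to[-\infty,\infty)$ be u.s.c. Suppose that each $x\in\mathcal C$ has a neighborhood $\mathcal N$ with
$$\operatorname*{ess\,inf}_{\mathcal N\cap\operatorname{Int}(\mathcal C)}L_Fb>\Phi(x,b(x)).$$
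Then there is $\tilde b\in C^\infty(\mathbb R^n)$ with $L_F\tilde b(x)>\Phi(x,\tilde b(x))$ for all $x\in\mathcal C$.

*Proof.* Extend $b$ to a locally Lipschitz function on $\mathbb R^n$. Given $x\in\mathcal C$, shrink $\mathcal N$ and choose $c\in\mathbb R$ and $\varepsilon>0$ so that:

- $L_Fb>c+2\varepsilon$ almost everywhere on $\mathcal N\cap\operatorname{Int}(\mathcal C)$;
- $\Phi(y,\beta)<c$ whenever $y\in\mathcal N\cap\mathcal C$ and $|\beta-b(y)|<\varepsilon$.

There are a bounded open neighborhood $\mathcal N'\subset\mathcal N$ of $x$ and a ball $B$ such that $y+\delta z\in\mathcal N\cap\operatorname{Int}(\mathcal C)$ for $y\in\mathcal N'\cap\mathcal C$, $z\in B$ and all small $\delta>0$. For $x\in\partial\mathcal C$, take a small ball centered at $\nabla h(x)$.

Let $\varrho$ be a smooth probability density supported in $B$, and set $b_\delta(y)=\int b(y+\delta z)\varrho(z)\,dz$. This function is smooth and tends to $b$ uniformly on $\mathcal N'$. For $y\in\mathcal N'\cap\mathcal C$ and small $\delta$,
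$$L_Fb_\delta(y)=\int(L_Fb)(y+\delta z)\varrho(z)\,dz+O(\delta)>c+\varepsilon.$$

Take a locally finite family of smooth functions $\chi_i\ge0$ that sum to one near $\mathcal C$, each compactly supported in one of the sets $\mathcal N'$. Denote the corresponding data by $c_i,\varepsilon_i,b_i$, and let $\tilde b=\sum\chi_ib_i$. On $\mathcal C$,
$$L_F\tilde b=\sum\chi_iL_Fb_i+\sum(b_i-b)L_F\chi_i .$$
Each support meets finitely many others. We can thus choose the mollification parameters so that, for every $j$, both $|\tilde b-b|$ and the absolute value of the last sum are below $\varepsilon_j$ on $\mathcal C\cap\operatorname{supp}\chi_j$. At $y\in\mathcal C$, let $j$ minimize $c_j+\varepsilon_j$ among the indices with $\chi_j(y)>0$. Then $L_F\tilde b(y)>c_j>\Phi(y,\tilde b(y))$. ∎

### C. Converse Theorem with Prescribed Gain

We can now answer (Q1), except at the threshold itself.

**Theorem IV.7** *(Optimal gain):* Let $k$ be admissible, let $\alpha$ be a gain with slope $\kappa\in(0,\infty]$, and let $\gamma>0$.

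(i) If there is a regular CBF with gain $\gamma\alpha$ along $k$, then $\gamma\ge\Lambda_\alpha$.

(ii) If $\gamma>\Lambda_\alpha$, there is a regular $C^2$ CBF with gain $\gamma\alpha$ along $k$.

Hence the infimum of the attainable $\gamma$ is $\Lambda_\alpha^+$. In particular, a regular CBF with a linear gain along $k$ exists if and only if $\Lambda<\infty$.

*Proof.* **Part (i).** If $\tilde h$ is such a CBF, then $\frac{d}{dt}I_\alpha(\tilde h(\phi_tx))\le\gamma$ for $x\in\operatorname{Int}(\mathcal C)$. By (F1) and (F4), $I_\alpha\circ\tilde h-I_\alpha\circ h$ is bounded on $K\cap\operatorname{Int}(\mathcal C)$ for each compact $K$. Thus $\Lambda_\alpha(K)\le\gamma$.

**Part (ii).** Write $\omega(r)=\alpha(r)/r$. For a smooth function $\tilde b$, the function $\tilde h=e^{\tilde b}h$ is a regular $C^2$ candidate, and $L_F\tilde h=e^{\tilde b}p\ge0$ on $\partial\mathcal C$. It is therefore the required CBF provided that
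$$L_F\tilde b\ge\lambda-\gamma\,\omega(e^{\tilde b}h)\qquad\text{on }\operatorname{Int}(\mathcal C). \tag{9}$$
We distinguish three cases.

*First case: $\alpha(r)=r$.* Choose $\gamma_1\in(\Lambda^+,\gamma)$ and let $\varepsilon=(\gamma-\gamma_1)/3$. Lemmas IV.4 and IV.5 give a locally Lipschitz $\bar\psi\ge\lambda-\gamma_1$ such that $s_j=S_{K_j}(\bar\psi-\varepsilon)$ is finite for every $j$. Choose a smooth $w\ge0$ with $w\ge s_j$ on $K_j\setminus K_{j-1}$, and define
$$b(x)=-\sup_{t\ge0}\left[\int_0^t(\bar\psi-2\varepsilon)(\phi_sx)\,ds-w(\phi_tx)\right].$$

Let $x\in K_i$. If $\phi_tx\in K_i$, the bracket is at most $s_i-\varepsilon t$. If $\phi_tx\in K_j\setminus K_{j-1}$ with $j>i$, then both endpoints lie in $K_j$, and the bracket is at most $-\varepsilon t$. At $t=0$ the bracket equals $-w(x)$. The supremum can therefore be restricted to a bounded interval depending only on $i$. It follows that $b$ is finite and locally Lipschitz on $\mathcal C$.

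Restricting the supremum to times beyond $t$ gives
$$b(\phi_tx)-b(x)\ge\int_0^t(\bar\psi-2\varepsilon)(\phi_sx)\,ds.$$
Thus $L_Fb\ge\bar\psi-2\varepsilon$ almost everywhere. The right side is continuous and exceeds $\lambda-\gamma$ at every point of $\mathcal C$. Lemma IV.6 with $\Phi(x,\beta)=\lambda(x)-\gamma$ yields (9).

*Second case: $\kappa<\infty$.* By Lemma IV.3(ii), $\Lambda^+<\kappa\gamma$. Choose $\gamma_2\in(\Lambda^+,\kappa\gamma)$. The first case gives a regular $C^2$ CBF $h_1$ with gain $\gamma_2r$.

Take $r_1>0$ with $\gamma\alpha(r)\ge\gamma_2r$ on $[0,r_1]$. Let $\theta\le r_1$ be a smooth, concave, nondecreasing function with $\theta(s)=s$ for $s\le r_1/2$. Since $s\theta'(s)\le\theta(s)$ for $s\ge0$, on $\mathcal C$ we have
$$L_F(\theta\circ h_1)\ge-\gamma_2\theta'(h_1)h_1\ge-\gamma_2\theta(h_1)\ge-\gamma\alpha(\theta(h_1)).$$
So $\theta\circ h_1$ is the required CBF.

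*Third case: $\kappa=\infty$.* Choose $\Lambda_\alpha^+<\gamma_1<\gamma_2<\gamma$ and let $\varepsilon=\gamma_2-\gamma_1$. Let $c_j=c_{K_j}$ be as in (5), and put $t_j=2c_j/\varepsilon$. By (F3), there is $M_j$ with $h(\phi_tx)\ge e^{-M_j}h(x)$ for $x\in K_j$ and $t\le t_j$. Choose a smooth $w\ge0$ with $w\ge M_j$ on $K_j\setminus K_{j-1}$. On $\operatorname{Int}(\mathcal C)$, define
$$v=I_\alpha(h),\qquad v_w=I_\alpha(e^wh)\le v,\qquad \tau(x)=\sup_{t\ge0}\big[v_w(\phi_tx)-\gamma_2t\big].$$
We claim that, for $x\in K_i\cap\operatorname{Int}(\mathcal C)$ and all $t\ge0$,
$$v_w(\phi_tx)-\gamma_2t\le v(x)+c_i-\varepsilon t/2. \tag{10}$$
If $\phi_tx\in K_i$, this follows from (5). Otherwise $\phi_tx\in K_j\setminus K_{j-1}$ for some $j>i$. If $t\ge t_j$, then (5) bounds the left side by $v(x)+c_j-\varepsilon t\le v(x)-\varepsilon t/2$. If $t\le t_j$, then $(e^wh)(\phi_tx)\ge h(x)$, so the left side is at most $v(x)-\gamma_2t$. This proves (10).

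By (F4), $v-v_w$ is bounded on $K_i\cap\operatorname{Int}(\mathcal C)$. Comparing (10) with the term at $t=0$, we see that the supremum is attained in an interval $[0,T_i]$ depending only on $i$. Hence $\tau$ is locally Lipschitz on $\operatorname{Int}(\mathcal C)$ and takes values in the range of $I_\alpha$. Also $\tau(\phi_tx)\le\tau(x)+\gamma_2t$.

Put $H=I_\alpha^{-1}\circ\tau$ and $b=\log(H/h)$. Almost everywhere in $\operatorname{Int}(\mathcal C)$ we have $L_FH\ge-\gamma_2\alpha(H)$, that is,
$$L_Fb\ge\lambda-\gamma_2\,\omega(e^bh). \tag{11}$$

Next we examine $b$ near the boundary. Apply (F3) to $e^wh$, with $K=K_i$ and $T=T_i$. For $x\in K_i\cap\operatorname{Int}(\mathcal C)$, $r=e^{w(x)}h(x)$ and $t\le T_i$,
$$v_w(\phi_tx)-v_w(x)\le\int_{e^{-Mt}r}^{r}\frac{d\rho}{\alpha(\rho)}\le Mt\sup_{\rho\le r}\frac1{\omega(\rho)}.$$
Since $\kappa=\infty$, this is at most $\gamma_2t$ once $r$ is small. Therefore $\tau=v_w$ and $b=w$ near $\partial\mathcal C$, and $b$ extends to a locally Lipschitz function on $\mathcal C$.

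Let $\Phi(x,\beta)=\lambda(x)-\gamma\omega(e^\beta h(x))$ for $x\in\operatorname{Int}(\mathcal C)$, and $\Phi(x,\beta)=-\infty$ for $x\in\partial\mathcal C$. This function is u.s.c., because $\lambda$ is locally bounded above and $\omega(r)\to\infty$ as $r\downarrow0$. The hypothesis of Lemma IV.6 holds at interior points by (11), and at boundary points because $L_Fb$ is locally bounded. That lemma yields (9). ∎

The exponent can often be bounded without computing trajectories.

**Corollary IV.8** *(Sufficient conditions):* Let $k$ be admissible. A regular $C^2$ CBF with gain $\alpha$ along $k$ exists in each of the following cases.

(i) $\|DF\|\le L$ on $\mathbb R^n$, and $\alpha$ has slope greater than $L$.

(ii) The forward orbit of every compact subset of $\mathcal C$ is bounded, and $\alpha$ has infinite slope.

(iii) $\alpha$ is not Osgood.

(iv) The origin lies in $\operatorname{Int}(\mathcal C)$ and is asymptotically stable for $F$, its region of attraction contains $\mathcal C$, and $\alpha$ has positive slope.

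*Proof.* It suffices to show that $\Lambda_\alpha<1$.

For (i), let $d$ be the distance to $\partial\mathcal C$, and let $z\in\partial\mathcal C$ be nearest to $\phi_tx$. By (F2), $\phi_{-t}z\notin\operatorname{Int}(\mathcal C)$. Hence $d(x)\le\|x-\phi_{-t}z\|\le e^{Lt}d(\phi_tx)$. By (F1), $\Lambda\le L$, and Lemma IV.3(ii) applies.

For (ii), $\lambda$ is bounded above on the forward orbit of $K$. So $\Lambda(K)<\infty$, and Lemma IV.3(ii) gives $\Lambda_\alpha(K)\le0$.

For (iii), the slope is infinite because $r/\alpha(r)\le\int_0^rd\rho/\alpha(\rho)\to0$. The integrals defining $\Lambda_\alpha(K)$ are bounded above, so $\Lambda_\alpha\le0$.

For (iv), convergence to the origin is uniform on $K$. Thus $h(\phi_tx)\ge h(0)/2$ for $x\in K$ and large $t$, and again $\Lambda_\alpha\le0$. ∎

In case (iv), $k$ also strictly decreases a smooth Lyapunov function on the region of attraction [14, Theorem 4.17]. The two functions form a compatible CLF-CBF pair in the sense of [1]. For $C^2$ boundaries and $C^1$ closed loops, this gives the conclusion of [1, Theorem V.3(ii)] without its additional hypotheses, and with a prescribed gain.

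**Example IV.9** *(The example left uncovered in [1]):* In [1, Example IV.10], $\dot x=h(x)=e^x\sin x$ on $\mathbb R$. The safe set is the union of the invariant intervals $[2j\pi,(2j+1)\pi]$, $j\in\mathbb Z$. The right endpoint of the $j$th interval attracts at rate $e^{(2j+1)\pi}$, so $\Lambda=\infty$. No regular CBF has a gain of finite slope. By Corollary IV.8(ii), every gain of infinite slope is attained by a regular CBF. △

### D. Osgood Gains

The preceding example shows that linear gains do not always suffice. The next result completes the answer to (Q2).

**Proposition IV.10** *(Osgood gains suffice, but none is universal):*

(i) For every admissible controller, there is a regular $C^2$ CBF with an Osgood gain along it.

(ii) For every Osgood gain $\alpha$, there is a smooth $\nu\ge1$ such that (3) has no CBF with gain $\gamma\alpha$, regular or not, for any $\gamma>0$.

*Proof.* **Part (i).** By (F3), there are numbers $m_j$ with $h(\phi_tx)\ge e^{-m_j}h(x)$ for $x\in K_j$ and $t\le j$. Choose a smooth convex function $G$ on $[0,\infty)$ with $G'>0$, $G'\to\infty$, and $G(t)\ge m_{\lceil t\rceil}$ for $t\ge1$. Let $\theta(t)=c\int_t^\infty e^{-G}$, where $c$ is chosen so that $\theta(0)=1$.

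Define a gain by $\alpha(\theta(t))=-\theta'(t)$ on $(0,1]$, and by $\alpha(r)=\alpha(1)r$ for $r\ge1$. Then $I_\alpha(\theta(t))=t$, so $\alpha$ is Osgood. At $r=\theta(t)$,
$$\frac r{\alpha(r)}=\int_0^\infty e^{G(t)-G(t+s)}\,ds .$$
By convexity, this is nonincreasing in $t$ and tends to zero. Thus $r/\alpha(r)$ is nondecreasing in $r$, the slope is infinite, and $\theta\le c'e^{-G}$ for some $c'\ge1$.

Let $R=\max_{K_j}h$. For $x\in K_j\cap\operatorname{Int}(\mathcal C)$ and $t\ge j$, we have $h(\phi_tx)\ge\theta(t)h(x)/c'$. The monotonicity of $r/\alpha(r)$ and (F4) give
$$I_\alpha(h(\phi_tx))-I_\alpha(h(x))\le I_\alpha(\theta(t)R/c')-I_\alpha(R)\le t+\text{const}.$$
So $\Lambda_\alpha\le1$, and Theorem IV.7 gives a CBF with the Osgood gain $2\alpha$.

**Part (ii).** Choose $\delta_j\downarrow0$ with $\int_{\sqrt{\delta_j}}^{1/j}dr/\alpha(r)\ge j^2$. Choose $\nu$ so that $N(j)\ge\log(1/\sin\delta_j)$ for all $j$. Then $y_{\delta_j}\le j$. A CBF with gain $\gamma\alpha$ would imply, through (4), that $j^2\le\gamma(2j+2)$ for all large $j$. This is impossible. ∎

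**Remark IV.11** *(Role of forward completeness):* Part (i) fails if trajectories may escape in finite time. Take $\nu\equiv1$ in (3) and multiply the vector field by $1+x_2^2$. The orbits are unchanged, but the return times become
$$2\int_0^{y_\delta}\frac{ds}{(1+s^2)\sqrt{1-e^{-2(y_\delta-s)}}}\le\pi+2\log2 .$$
The argument leading to (4) then excludes every Osgood gain. No trajectory leaves the strip while it exists, and $\dot h\ge-(1+\|x\|^2)h$ on $\mathcal C$. Here the state-dependent gains introduced in [1] can be linear in $h$, although no state-independent Osgood gain is attainable. •

## V. Converse Results for Compact Sets

From now on $\mathcal C$ is compact. Gains of infinite slope are always attainable by Corollary IV.8(ii), so it remains to compute $\Lambda^+$. For a closed set $E\subset\partial\mathcal C$, define
$$\ell(E)=\Big(\sup_\mu\int\lambda\,d\mu\Big)^+,$$
where $\mu$ ranges over the $F$-invariant probability measures supported in $E$. If there are none, $\ell(E)=0$.

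**Proposition V.1** *(Ergodic formula):* Let $\mathcal C$ be compact and let $k$ be admissible.

(i) $\Lambda^+=\ell(\partial\mathcal C)$.

(ii) If $F$ is $C^2$, then no CBF along $k$, regular or not, has a gain of slope less than $\ell(\partial\mathcal C)$.

*Proof.* **Part (i).** Let $\gamma_1>\Lambda^+$ and let $\mu$ be invariant. By Lemma IV.4,
$$t\int(\lambda-\gamma_1)\,d\mu\le S_{\mathcal C}(\lambda-\gamma_1)<\infty\qquad\text{for all }t\ge0.$$
Hence $\ell(\partial\mathcal C)\le\Lambda^+$.

Conversely, suppose $\Lambda>0$. Take trajectory segments with durations tending to infinity along which the average of $\lambda$ tends to $\Lambda$. A weak limit $\mu$ of their occupation measures is invariant. Since $\lambda$ is u.s.c., $\int\lambda\,d\mu\ge\Lambda$. By ergodic decomposition, we may take $\mu$ ergodic.

By (F2), $\mu(\operatorname{Int}(\mathcal C))$ is $0$ or $1$. If it were $1$, Birkhoff's theorem and Poincaré recurrence would give, for almost every $x$,
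$$\int\lambda\,d\mu=\lim_{t\to\infty}\frac1t\log\frac{h(x)}{h(\phi_tx)}=0.$$
So $\mu$ is supported in $\partial\mathcal C$, and $\ell(\partial\mathcal C)\ge\Lambda$.

**Part (ii).** We use the following stable manifold theorem [15]. Consider a $C^2$ diffeomorphism of a compact manifold with an invariant probability measure. For almost every $x$, and each $\chi<0$ that is not a Lyapunov exponent at $x$, there is a $C^1$ disc through $x$ tangent to the sum of the Oseledets subspaces with exponents below $\chi$. The orbits of its points approach the orbit of $x$ with exponential rate at most $\chi$. This applies to $\phi_1$ after cutting off $F$ outside a large ball and compactifying $\mathbb R^n$.

Suppose $\tilde h$ is a CBF along $k$ whose gain has slope $\kappa<\ell(\partial\mathcal C)$. Choose an ergodic measure $\mu$ on $\partial\mathcal C$ with $l=\int\lambda\,d\mu>\kappa$, and a $\mu$-typical point $x$. Some vector $v$ in one of the Oseledets subspaces satisfies $\nabla h(x)^Tv\ne0$. Identity (6) holds on the support of $\mu$ for all real $t$, and gives, for some $c>0$,
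$$\|D\phi_t(x)v\|\ge c\exp\Big(-\int_0^t\lambda(\phi_sx)\,ds\Big).$$
Letting $t\to-\infty$ shows that the exponent of $v$ is at most $-l$.

Choose $\chi\in(-l,-\kappa)$ that is not an exponent. The corresponding disc is transverse to $\partial\mathcal C$, so it contains a point $y\in\operatorname{Int}(\mathcal C)$. Since $\tilde h$ is locally Lipschitz and vanishes on the orbit of $x$,
$$\limsup_{t\to\infty}\frac1t\log\tilde h(\phi_ty)\le\chi.$$
In particular, the positive function $\tilde h(\phi_ty)$ tends to zero. Inequality (2) then gives $\liminf_{t\to\infty}t^{-1}\log\tilde h(\phi_ty)\ge-\kappa>\chi$, a contradiction. ∎

**Remark V.2** *(Polynomial multipliers):* For a linear gain $\gamma r$ with $\gamma>\Lambda^+$, the proof of Theorem IV.7 gives $L_F\tilde b>\lambda-\gamma$ on $\mathcal C$. On a compact set, this strict inequality survives $C^1$-small perturbations. The CBF can therefore be taken of the form $\sigma h$ with $\sigma$ a positive polynomial. For fixed $k$ and $\gamma$, the CBF inequality is linear in $\sigma$. •

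We turn to (Q3) for control-affine systems $\dot x=a(x)+g(x)u$, where $a$ and $g=[g_1\ \cdots\ g_m]$ are $C^1$. Let
$$Z=\{x\in\partial\mathcal C:\ L_ah(x)=0,\ L_gh(x)=0\}.$$
This set depends neither on the controller nor on the choice of regular candidate.

**Theorem V.3** *(Optimal gain over all inputs):* Let $\mathcal C$ be compact and let the system be control-affine. Let $k$ be a $C^1$ admissible controller, and compute $\ell(Z)$ for its closed loop $F=a+gk$.

(i) For every gain $\alpha$ of slope greater than $\ell(Z)$, there is a regular $C^2$ CBF with gain $\alpha$ along the controller $k_1=k+(L_gh)^T$.

(ii) Suppose that $\nabla h,\nabla L_{g_1}h,\dots,\nabla L_{g_m}h$ are linearly independent at every point of $Z$. Then no regular $C^2$ CBF has a gain of slope less than $\ell(Z)$, whatever inputs are used in (2).

Under the rank condition in (ii), $\ell(Z)$ is therefore independent of $k$.

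*Proof.* **Part (i).** The closed loop $F_1=a+gk_1$ is $C^1$ and satisfies
$$L_{F_1}h=p+\|L_gh\|^2\ge0\qquad\text{on }\partial\mathcal C.$$
By Nagumo's theorem and compactness, $k_1$ is admissible.

An $F_1$-invariant measure on $\partial\mathcal C$ is supported where $L_{F_1}h=0$, which is the set $Z$. On $Z$ we have $F_1=F$ and $\nabla L_{F_1}h=\nabla p$. The two closed loops thus have the same invariant measures in $Z$, and the same function $\lambda$ there. By Proposition V.1(i), the return exponent of $F_1$ has positive part $\ell(Z)$. Lemma IV.3(ii) and Theorem IV.7 give the CBF.

**Part (ii).** Let $\tilde h$ be a regular $C^2$ CBF whose gain has finite slope $\kappa$. By Hadamard's lemma, $\tilde h=\sigma h$ with $\sigma>0$ of class $C^1$. At a point $x\in Z$, the functions $h$, $p$ and $L_gh$ all vanish. Hence
$$\nabla L_{g_i}\tilde h=\sigma\nabla L_{g_i}h+(L_{g_i}\sigma)\nabla h,\qquad \nabla L_F\tilde h=(L_F\sigma-\lambda\sigma)\nabla h\qquad\text{at }x.$$
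The rank condition shows that the $C^1$ map $(h,L_g\tilde h)$ is a submersion at $x$. There is thus a $C^1$ curve $z(s)$ with
$$z(0)=x,\qquad h(z(s))=s,\qquad L_g\tilde h(z(s))=0.$$
Along this curve the input has no effect on (2). For small $s>0$ we obtain
$$L_F\tilde h(z(s))\ge-\alpha\big(s\,\sigma(z(s))\big).$$
Dividing by $s$ and letting $s\downarrow0$ gives
$$\lambda-L_F\log\sigma\le\kappa\qquad\text{on }Z.$$
The function $L_F\log\sigma$ has zero integral against every invariant measure supported in $Z$. Therefore $\ell(Z)\le\kappa$. ∎

**Example V.4** *(Fixed candidate, fixed controller, or neither):* Let $h=1-x_1^2-x_2^2$, and consider
$$\dot x_1=x_1h(x)+\beta x_2,\qquad \dot x_2=u,\qquad k(x)=-\beta x_1 .$$
Then $p=-2x_1^2h$, so $\lambda=2x_1^2$. The set $Z$ consists of the points $(\pm1,0)$, and the rank condition holds.

If $\beta\neq0$, there are three different thresholds for the slope.

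- The candidate $h$ itself requires slope at least $2$, whatever the inputs, because $\dot h=-2x_1^2h$ on the line $x_2=0$.
- Along $k$, the boundary is a periodic orbit on which $\lambda$ has mean $1$. Changing the candidate lowers the threshold to $1$.
- The set $Z$ supports no invariant measure. Changing the controller as well lowers the threshold to $0$.

If $\beta=0$, the points of $Z$ are equilibria and $\ell(Z)=2$. No choice of regular $C^2$ candidate and inputs then achieves a slope below $2$. △

## VI. Conclusions

For a safe set with $C^2$ boundary and a $C^1$, forward complete closed loop, the return exponent gives the threshold for regular CBFs with gain $\gamma\alpha$, for every $\alpha$ of positive or infinite slope. On compact sets the threshold is determined by invariant measures on the boundary. On unbounded sets it also depends on long excursions, which can rule out any Osgood gain fixed in advance. For compact sets and control-affine systems satisfying a rank condition, the threshold for regular $C^2$ CBFs over all inputs is determined by the motion on $Z$.

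We have not decided when the threshold itself is attained, or which gains of slope zero are attainable when $\Lambda\le0$. An exact formula without forward completeness, and an explicit optimization over controllers on unbounded sets, also remain open.

## References

[1] P. Mestres and J. Cortés, "Converse theorems for certificates of safety and stability," arXiv:2406.14823.

[2] A. D. Ames, S. Coogan, M. Egerstedt, G. Notomista, K. Sreenath, and P. Tabuada, "Control barrier functions: theory and applications," in *European Control Conference*, 2019, pp. 3420–3431.

[3] R. Konda, A. D. Ames, and S. Coogan, "Characterizing safety: minimal control barrier functions from scalar comparison systems," *IEEE Control Systems Letters*, vol. 5, no. 2, pp. 523–528, 2021.

[4] M. Maghenem and R. G. Sanfelice, "On the converse safety problem for differential inclusions: solutions, regularity, and time-varying barrier functions," *IEEE Transactions on Automatic Control*, vol. 68, no. 1, pp. 172–187, 2023.

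[5] J. J. Choi, D. Lee, K. Sreenath, C. J. Tomlin, and S. L. Herbert, "Robust control barrier-value functions for safety-critical control," in *IEEE Conference on Decision and Control*, 2021, pp. 6814–6821.

[6] D. Hirsch, J. F. Fisac, and S. Herbert, "Viscosity CBFs: bridging the control barrier function and Hamilton-Jacobi reachability frameworks in safe control theory," arXiv:2510.09929.

[7] R. Lin, F. Pasqualetti, and M. Egerstedt, "On the degree of safety: beyond safe or unsafe with control barrier functions," arXiv:2609.03319.

[8] D. S. Jagt and M. M. Peet, "Lyapunov functions can exactly quantify rate performance of nonlinear differential equations," arXiv:2601.01538.

[9] B. M. Garay and J. Hofbauer, "Robust permanence for ecological differential equations, minimax, and discretizations," *SIAM Journal on Mathematical Analysis*, vol. 34, no. 5, pp. 1007–1039, 2003.

[10] O. Jenkinson, "Ergodic optimization in dynamical systems," *Ergodic Theory and Dynamical Systems*, vol. 39, pp. 2593–2618, 2019.

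[11] I. Tobasco, D. Goluskin, and C. R. Doering, "Optimal bounds and extremal trajectories for time averages in nonlinear dynamical systems," *Physics Letters A*, vol. 382, pp. 382–386, 2018.

[12] A. Fathi and E. Maderna, "Weak KAM theorem on non compact manifolds," *Nonlinear Differential Equations and Applications*, vol. 14, pp. 1–27, 2007.

[13] Y. Lin, E. D. Sontag, and Y. Wang, "A smooth converse Lyapunov theorem for robust stability," *SIAM Journal on Control and Optimization*, vol. 34, no. 1, pp. 124–160, 1996.

[14] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.

[15] D. Ruelle, "Ergodic theory of differentiable dynamical systems," *Publications Mathématiques de l'IHÉS*, vol. 50, pp. 27–58, 1979.
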